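# Risk-Sensitive Imitation Without the Reward: Logarithmic Memory Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an imitator can efficiently inherit the caution of a history-dependent expert when it knows neither the reward nor the dynamics. Markovian imitation preserves expected returns, but it can multiply tail risk by $\sqrt H$, where $H$ is the horizon. We give an offline algorithm for tabular problems, TAG-BC, that preserves expected returns and multiplies risk by at most a polylogarithmic factor, *for all rewards at once*. The guarantee covers the CVaR of costs at every level, concave utilities, and fluctuations around the mean. The expert is arbitrary. The algorithm uses polynomially many demonstrations, runs in time nearly linear in their size, and outputs a randomized policy with $\log_2H$ bits of memory. We also show that a loss of order $\log H/\log\log H$ is unavoidable for policies with polylogarithmically many bits of memory and, under a cryptographic assumption, for all quasi-polynomial-time learners.

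## 1 Introduction

Imitation Learning (IL) replaces a reward function with demonstrations (Pomerleau, 1988; Abbeel and Ng, 2004). Its central promise is that the reward need not be known. A Markovian policy with the expert's occupancy measure has the expert's expected return under every reward, and it can be learned by counting.

This promise concerns only means. An expert who limits risk typically uses memory, for example by growing more careful after a loss (Bäuerle and Ott, 2011). A Markovian imitator may then have the right average cost and far worse rare episodes.

Lazzati and Metelli (2025) address this through *return distribution matching* (RDM). For a known reward, they show that remembering the accumulated reward suffices. For several candidate rewards, their memory grows exponentially in the number of candidates. For an unknown reward, they need the transition model and an oracle that optimizes over all history-dependent policies. They leave open whether this setting admits an efficient algorithm.

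The obstacle is that each reward calls for a different summary of the past, and the imitator cannot keep them all. We show that one small summary, computed without looking at any reward, controls the risk of every reward up to a polylogarithmic factor. We also show that a growing factor is necessary.

**Contributions.**

- We define a multiplicative notion of risk-sensitive imitation. Cloning with a window of $k$ past steps loses a factor of order $\sqrt{H/(k+1)}$ (Section 3).
- We introduce TAG-BC, which loses a polylogarithmic factor using only $H$ memory values. It needs no reward, transition model, interaction or oracle. To our knowledge, it is the first polynomial-time algorithm with such a guarantee (Section 4).
- We prove $\Omega(\log H/\log\log H)$ lower bounds in memory and in time, and show that they are tight for quasi-polynomial resources. The bound in time also rules out an efficient implementation of the RDM oracle (Section 5).

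Appendix A discusses related work and the origin of the tools we use. Appendices B–D contain the proofs.

## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. We write $\mathcal W$, TV and KL for the 1-Wasserstein distance, total variation and relative entropy. The notation $\widetilde O$ hides polylogarithmic factors. For $\alpha\in(0,1]$, the mean of the upper $\alpha$-tail of $X$ is
$$\mathrm{CVaR}^+_\alpha(X)=\min_T\{T+\mathbb E(X-T)_+/\alpha\}$$
(Rockafellar and Uryasev, 2000). This functional is monotone, subadditive and $(1/\alpha)$-Lipschitz in $\mathcal W$. By Jensen's inequality, for $t>0$,
$$\mathrm{CVaR}^+_\alpha(X)\le t\ln\big(\mathbb Ee^{X/t}/\alpha\big).\tag{1}$$
The *2-variation* of $x\in\mathbb R^H$ is the norm
$$\mathcal V(x)=\max\Big(\sum_k\Big(\sum_{h\in J_k}x_h\Big)^2\Big)^{1/2},$$
where the maximum is over families of disjoint intervals $J_k\subseteq[H]$. We have $\|x\|_2\le\mathcal V(x)\le\|x\|_1$, with equality on the right when $x\ge0$.

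**Markov Decision Processes (MDPs).** An MDP without reward has $S$ states, $A$ actions, horizon $H\ge2$, an initial state $s_0$ and transitions $p_h(\cdot\mid s,a)$. Policies may be randomized and history-dependent. A policy $\pi$ induces a trajectory law $\mathbb P^\pi$ with expectation $\mathbb E^\pi$. A reward $r$ has values $r_h(s,a)\in[0,1]$ and may also be read as a cost. Its return is $G_r=\sum_hr_h(s_h,a_h)$, whose law under $\pi$ is $\eta_r^\pi$. We write $\mathrm{CVaR}^+_\alpha(X;\pi)$ to specify the policy.

**Memory.** A policy has $M$ *memory values*, or $\log_2M$ bits, if it has the following form. It draws a seed before the episode, independently of the environment. Given the seed, it draws $a_h$ from a kernel depending on $(h,s_h,m_h)$, where $m_h\in[M]$. It draws $m_{h+1}$ from a kernel depending on $(h,s_h,m_h,a_h,s_{h+1})$.

**Offline IL.** The learner receives $N$ independent trajectories $(s_h^i,a_h^i)_{h\in[H]}$ of an arbitrary expert $\pi^E$. We abbreviate the expert's law and expectation by $\mathbb P^E$ and $\mathbb E^E$. Robust RDM asks for a policy $\pi$ that makes $\max_r\mathcal W(\eta_r^\pi,\eta_r^{\pi^E})$ small.

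## 3 Risk Inflation

We want the imitator to match all means and to be not much riskier than the expert. Let $\mu_r=\mathbb E^EG_r$. Let $V_r$ be the 2-variation of the centered sequence $\big(r_h(s_h,a_h)-\mathbb E^Er_h(s_h,a_h)\big)_{h\in[H]}$.

**Definition 1.** A policy $\pi$ is a *$(\kappa,\epsilon)$-imitation* of $\pi^E$ if the following hold for every reward $r$, every $\alpha\in(0,1]$, and every concave, nondecreasing, 1-Lipschitz $U$ with $U(0)=0$:

- **(a)** $|\mathbb E^\pi G_r-\mu_r|\le\epsilon$;
- **(b)** $\mathrm{CVaR}^+_\alpha(G_r;\pi)\le\kappa\ln(2/\alpha)\,\mathrm{CVaR}^+_\alpha(G_r;\pi^E)+\epsilon/\alpha$;
- **(c)** $\mathbb E^\pi U(G_r)\ge\mathbb E^EU(G_r)/\kappa-\epsilon$;
- **(d)** $\mathbb E^\pi(G_r-\mu_r)^2\le\kappa\,\mathbb E^EV_r^2+\epsilon H$;
- **(e)** $\mathrm{CVaR}^+_\alpha(|G_r-\mu_r|;\pi)\le\kappa\ln(4/\alpha)\,\mathrm{CVaR}^+_{\alpha/\sqrt H}(V_r;\pi^E)+\epsilon/\alpha$.

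Condition (a) is standard IL. Conditions (b) and (c) matter most for sparse signals, such as collisions or successes. They prevent the imitator from concentrating its costs, or its gains, on a few episodes.

Conditions (d) and (e) are informative for dense rewards too. Suppose that the expert's reward over every interval $J$ has variance at most $\sigma^2|J|$. Then $\mathbb E^EV_r^2=O(\sigma^2H\log^2H)$ (Appendix B). For polylogarithmic $\kappa$ and small $\epsilon$, the imitator's return therefore also fluctuates on the scale $\widetilde O(\sigma\sqrt H)$.

Standard methods are far from this goal. Define the *$k$-window clone* as the policy that plays the expert's conditional action distribution given the stage, the current state and the previous $k$ state-action pairs. For $k=0$, it is the Markovian policy with the expert's occupancy measure.

**Proposition 1.** *For all integers $m\ge25$ and $k\ge0$, there is an instance with $S=m+1$, $A=2$ and $H=1+(k+1)m$, and a reward $r$, such that $G_r=1$ almost surely under the expert, while the $k$-window clone $\pi$ satisfies*
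$$\mathbb P^\pi(G_r>0)\le5/\sqrt m,\qquad\mathrm{CVaR}^+_{5/\sqrt m}(G_r;\pi)=\sqrt m/5 .$$

Thus, even with unlimited data, a window must cover nearly the whole horizon, up to polylogarithmic factors, to achieve polylogarithmic inflation.

## 4 Unknown-Reward Setting

Section 4.1 describes a policy class. Section 4.2 selects a policy in it, and Section 4.3 states the guarantees.

### 4.1 A Class of Non-Markovian Policies

Suppose that at each stage the demonstrations are partitioned into *cells*, and that the members of a cell share their current state. The *cell policy* remembers a cell and acts as follows.

1. It starts in the stage-1 cell of a uniformly random demonstration.
2. In cell $C$, it plays the action $a$ of a uniformly random member.
3. On observing $s'$, it picks a uniformly random member of $C$ that played $a$ and reached $s'$, and moves to that member's next cell.

If step 3 finds no such member, the policy enters a failure mode and plays a fixed action. This is behavior cloning with the cell as an augmented state.

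We analyze it through the *splicing walk*: $I_0$ is uniform in $[N]$, and $I_h$ is uniform in the stage-$h$ cell containing $I_{h-1}$. Each $I_h$ is then uniform in $[N]$. The partitions may depend on a seed. Let $\mathbb Q$ be the law of the spliced trajectory $(s_h^{I_h},a_h^{I_h})_h$, given the data and averaged over the seed.

**Lemma 1.** *Suppose that the stage-$h$ partition depends only on the seed and the demonstrated states up to stage $h$. Suppose that, for every dataset, the expected number of observed (stage, cell, action) triples is at most $\bar\nu$. Then, with probability at least $1-\delta$ over the data, the cell policy $\pi$ satisfies*
$$\mathrm{TV}(\mathbb P^\pi,\mathbb Q)\le\sqrt{\frac{S\bar\nu\ln(N+1)+\ln(1/\delta)}{2N}} .$$

It remains to find partitions with few cells for which splicing adds little risk.

### 4.2 The Algorithm

Set
$$R=\lceil3\log_2(2NH)\rceil,\qquad b=R^2,\qquad L=\lceil\log_bH\rceil-1 .$$
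For $j=0,\dots,L$, cut $[H]$ into consecutive *level-$j$ blocks* of length $b^{L+1-j}$, truncating the last one. There is a single level-0 block.

At each stage, each demonstration carries one *tag* per level. The level-0 tag is a constant. A tag of level $j\ge1$ is a pair $(\ell,\rho)$ consisting of a *label* and a *rank* $\rho\in\{0,\dots,R-1\}$. The seed assigns to every possible tag an independent *priority* $\xi(\ell,\rho)\sim\mathrm{Exp}(1)$, sampled when first needed.

> **Algorithm 1: TAG-BC**
>
> For $h=1,\dots,H$, and within each stage for $j=1,\dots,L$:
>
> 1. **Renew.** Let $\tau$ be the current level-$(j-1)$ tag of demonstration $i$. Call $i$ *new* if $h$ starts a level-$j$ block or if $\tau$ differs from its value at stage $h-1$. If $i$ is new, give it the level-$j$ tag $((h,s_h^i,\tau),0)$. Otherwise, it keeps its level-$j$ tag.
> 2. **Group.** Classify the demonstrations that are not new and have rank at most $R-2$ by state, level-$(j-1)$ tag and rank. From each class, repeatedly extract the lexicographically first set of $R$ demonstrations with distinct labels, until none remains. The union of the extracted sets, if nonempty, is a *group*.
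> 3. **Promote.** In a group of rank $\rho$, let $n_\ell$ be the number of members with label $\ell$. Give every member the tag $(\ell^*,\rho+1)$, where the *winner* $\ell^*$ minimizes $\xi(\ell,\rho)/n_\ell$.
>
> Two demonstrations share a stage-$h$ cell if they have the same state and the same tags. Return the cell policy. If some state has more than $b^L$ cells at some stage, return a fixed-action policy instead.

The output $\widehat\pi$ draws a seed at the start of each episode and runs Algorithm 1. With labels stored as pointers and unit-cost real arithmetic, this takes $\widetilde O(NH)$ time.

In words, a label records a past state. When too many labels meet, their carriers all adopt one of them. Shared priorities make the same few labels win everywhere, so a demonstration is relabeled only a few times between renewals.

**Lemma 2.** *For every dataset, with probability at least $1-1/(NH)$ over the seed, every state has at most $b^L<H$ cells at every stage.*

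Counting the failure mode, $\widehat\pi$ therefore has at most $H$ memory values.

### 4.3 Guarantees

Throughout this subsection,
$$\kappa=1200(L+2)^2R^5=O\big(\log^2H\,\log^5(NH)\big).$$
The core result makes no assumption on how the data were generated. For vectors $c(1),\dots,c(N)\in\mathbb R^H$, let $\Sigma(c)=\sum_hc_h(I_h)$.

**Theorem 1.** *Fix any dataset and any real array $c$, and use the cells of Algorithm 1. With expectations over the seed and the splicing walk,*
$$\mathbb E\,\Sigma(c)^2\le\frac\kappa N\sum_i\mathcal V(c(i))^2 .$$
*Moreover, if $T>0$ and $\mathcal V(c(i))\le T$ for all $i$, then $\mathbb E\exp\big(\Sigma(c)/(\kappa T)\big)\le2$.*

The proof views splicing as a product of orthogonal projections. Such a product can move a function far while removing little of its squared norm, or *energy*. This slow drift is what inflates risk. Labels prevent it, because functions of the label are fixed by the projections. A promotion corrupts a label, but the winner is the label of a uniformly random group member. The resulting error can therefore be charged to the energy lost in averaging that same group.

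Our main result follows.

**Theorem 2.** *Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. There is*
$$N_0=\widetilde O\Big(\frac{S^2AH^4}{\epsilon^2}\ln\frac2\delta\Big)$$
*such that, for every MDP, every expert and every $N\ge N_0$, the output of TAG-BC is a $(\kappa,\epsilon)$-imitation of the expert with probability at least $1-\delta$. The output has at most $H$ memory values.*

For comparison, RS-BC of Lazzati and Metelli (2025) uses order $H^2/\epsilon$ memory values to match the return distribution of one known reward. Theorem 2 gives a weaker guarantee for each reward, but gives it for all rewards and with less memory.

## 5 Limits of the Unknown-Reward Setting

Call a policy $\pi$ *$d$-risky* if some $\{0,1\}$-valued reward satisfies
$$\mathbb P^E(G_r=1)=1,\qquad\mathbb P^\pi(G_r\ge c_*d)\ge c_*/d,$$
where $c_*>0$ is a universal constant fixed in Appendix D. For this reward, $V_r\le2$ under the expert. For large $d$, a $d$-risky policy thus has three defects:

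- it inflates a CVaR by a factor $\Omega(d)$;
- it needs $\kappa=\Omega(d)$ in condition (d) when $\epsilon\le1/H$;
- its robust RDM error is at least $c_*^2/2$.

**Theorem 3.** *For all integers $B\ge1$ and $H\ge8B$, there is an instance with $S\le H$ and $A=2$ on which every policy with $B$ bits of memory is $d$-risky, where $d=\lfloor\log(H/2)/\log(4B)\rfloor$.*

More memory does not help an efficient learner. We assume that *subexponentially secure signatures* exist. That is, there are a polynomial-time signature scheme and $\zeta>0$ such that, for large $\lambda$, no algorithm running in time $2^{\lambda^\zeta}$, given the verification key and a signing oracle, signs an unqueried $\lambda$-bit message with probability above $1/8$.

**Theorem 4.** *Under this assumption, consider any learner for which training and executing the output policy take time $\exp(\log^{O(1)}H)$ on instances with $S\le H$ and $A=7$. For every large $H$, there is such an instance on which its output is $\Omega(\log H/\log\log H)$-risky with probability at least $1/2$. This holds even if the learner knows the transition model.*

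Given polynomially many demonstrations, the oracle of Lazzati and Metelli (2025) achieves any constant robust RDM error. Under our assumption, it therefore has no efficient implementation, even with a small constant error.

The next result shows that the value of $d$ in these theorems is of the right order.

**Proposition 2.** *Let $m\ge2$ be an integer and $k=\lceil\log_mH\rceil$. There is a cell policy $\pi$ that remembers at most $mk$ states and is learned with $\mathrm{poly}(S^{mk},A,H,\ln(1/\delta))$ demonstrations and time. With probability at least $1-\delta$, it satisfies $\mathbb E^\pi G_r^2\le2k+3$ for every reward with $\mathbb P^E(G_r\le1)=1$.*

A $d$-risky policy has $\mathbb E^\pi G_r^2\ge c_*^3d$ for such a reward. Taking $m=\lceil\log_2H\rceil$ shows that Theorem 4 is tight up to a constant. Taking $m=\lfloor\sqrt B/2\rfloor$ shows the same for Theorem 3 when $B\ge\log_2^4H$.

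## 6 Conclusion

Standard IL transfers an expert's expected performance without knowing the reward. We showed that the expert's control of risk can also be transferred, up to a polylogarithmic factor, offline and with logarithmic memory. A nearly logarithmic factor is unavoidable.

**Limitations and future directions.** The risk guarantees are one-sided: the imitator may be less risky than a risk-seeking expert. The constant and exponent in $\kappa$ are large, so the improvement over Markovian imitation is asymptotic, and we report no experiments. The best factor achievable in polynomial time remains open. We have not optimized the sample complexity, and the algorithm is tabular.

## A Additional Related Work

**Imitation learning.** Rajaraman et al. (2020) and Foster et al. (2024) analyze the imitation of expected returns. Santara et al. (2018) and Lacotte et al. (2019) add a CVaR objective but output Markovian policies. The closest work is Lazzati and Metelli (2025), from which we take the problem and the use of cloning on an augmented state.

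**Planning with several risks.** Multidimensional CVaR queries are NP-hard (Křetínský and Meggendorfer, 2018). Santos et al. (2026) use the running occupancy as memory, which can take exponentially many values. For deterministic paths and an explicit list of costs, Li et al. (2024) obtain a polylogarithmic approximation in quasi-polynomial time. Proposition 2 uses a recursive decomposition in a similar spirit.

**Tools.** The example in Proposition 1 is the lifted walk on a cycle (Diaconis et al., 2000). Shared priorities come from correlated sampling (Broder, 1997; Buchbinder et al., 2013), and the thinning of labels resembles that of centers in Thorup and Zwick (2005). Bounding the displacement of a product of projections by its loss of norm goes back to Sakai (1995). Lemma 3 combines Rademacher–Menshov chaining with a discrete form of the inequality of Young (1936). Our lower bounds use recursive composition on a tree, as in Halperin and Krauthgamer (2003), and combine signatures with probabilistically checkable proofs, as in Ullman and Vadhan (2011).

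## B Additional Results and Proofs for Section 3

**The bound on $V_r$.** Every interval is a disjoint union of dyadic intervals, with at most two of each length. Hence
$$\mathcal V(x)\le\sum_{j=0}^{\lfloor\log_2H\rfloor}\Big(2\sum_{J}\Big(\sum_{h\in J}x_h\Big)^2\Big)^{1/2},$$
where $J$ ranges over the dyadic subintervals of $[H]$ of length $2^j$. Under the variance assumption, Minkowski's inequality gives $\mathbb E^EV_r^2\le2(1+\log_2H)^2\sigma^2H$.

**Proof of Proposition 1.** The first transition leads to a uniform point of the cycle $\mathbb Z_m$. There follow $m$ rounds, each consisting of $k$ idle stages and one moving stage. The action $\pm1$ is added to the position at moving stages and has no effect otherwise. The reward is 1 at position 0 at moving stages, and 0 elsewhere.

The expert picks a uniform direction and uses it at every moving stage. It plays $+1$ at all other stages. Its return is exactly 1.

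At a moving stage, the window reveals only the current position, which is independent of the direction. So the clone performs a simple random walk from a uniform start, and $\mathbb E^\pi G_r=1$. By Doob's $L^2$ inequality, the expected number of positions visited is at most $1+4\sqrt m$. By symmetry, $\mathbb P^\pi(G_r>0)\le5/\sqrt m$. The upper tail of this mass carries the entire mean, which gives the CVaR. ∎

## C Additional Results and Proofs for Section 4

### C.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Fix the seed $\xi$. Let $n_{h,C,a}$ be the number of members of the stage-$h$ cell $C$ that play $a$. Let $\widehat p_{h,C,a}$ be their empirical next-state distribution, and $s_C$ their common state.

Under the splicing walk, cells, actions and states evolve exactly as under the cell policy, except that $\widehat p_{h,C,a}$ replaces $p_h(\cdot\mid s_C,a)$. The walk visits $(h,C,a)$ with probability $n_{h,C,a}/N$. By the chain rule and data processing,
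$$N\,\mathrm{KL}(\mathbb Q_\xi\|\mathbb P^\pi_\xi)\le F_\xi:=\sum_{h<H}\sum_{C,a}n_{h,C,a}\,\mathrm{KL}\big(\widehat p_{h,C,a}\,\|\,p_h(\cdot\mid s_C,a)\big).$$

The empirical distribution $\widehat q$ of $n$ samples from $q$ takes at most $(n+1)^S$ values. Each value $q'$ has probability at most $e^{-n\mathrm{KL}(q'\|q)}$. Hence $\mathbb Ee^{n\mathrm{KL}(\widehat q\|q)}\le(N+1)^S$ for $n\le N$.

Given the data through the stage-$h$ actions, the stage-$h$ cells are fixed. The next states are then independent draws from the true transitions. Let $\nu_\xi$ count the observed triples with $h<H$. Conditioning stage by stage gives
$$\mathbb E_{\rm data}\exp\big(F_\xi-S\nu_\xi\ln(N+1)\big)\le1 .$$
Average over $\xi$, apply Markov's inequality in the data, and then apply Jensen's inequality in $\xi$. With probability at least $1-\delta$, we obtain $\mathbb E_\xi F_\xi\le S\bar\nu\ln(N+1)+\ln(1/\delta)$. Convexity of KL and Pinsker's inequality conclude. ∎

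**Proof of Lemma 2.** By Lemma 5 below, each group $\Gamma$ is determined independently of the priorities used to choose its winner. The minimum of $\xi(\ell,\rho)/n_\ell$ is thus exponential with rate $|\Gamma|$. Every $n_\ell$ is at most $|\Gamma|/R$, so the winner's priority exceeds $\ln2$ with probability at most $2^{-R}$. There are at most $NHL$ groups.

The labels created at level $j$ depend only on levels below $j$, so they are independent of the level-$j$ priorities. A label has priority at most $\ln2$ at all of the ranks $0,\dots,R-2$ with probability $2^{1-R}$. At most $NHL$ labels are created.

To reach rank $R-1$, a label must win at every lower rank. Hence some label reaches that rank with probability at most $3NHL\,2^{-R}\le1/(NH)$.

Suppose that none does. Fix a stage, a state and a level-$(j-1)$ tag. At each rank, at most $R-1$ labels remain after extraction. At most one more arrives, by renewal or by promotion. There are thus at most $R^2=b$ level-$j$ tags. Multiplying over the levels gives $b^L$. ∎

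### C.2 Proof of Theorem 1

The dataset is fixed throughout. Write
$$\Lambda=L+2,\qquad\beta=R^{3/2},\qquad C_0=100\Lambda R^2\beta,\qquad\text{so that}\quad\kappa=12\beta\Lambda C_0 .$$
Let $P_h:\mathbb R^N\to\mathbb R^N$ average over the stage-$h$ cells.

**Run trees.** A *level-$j$ run* of a demonstration is a maximal interval of stages on which its level-$j$ tag is constant. Regard single stages as runs of level $L+1$. A change of tag forces renewal at every deeper level. The runs of a demonstration therefore form a tree with $\Lambda$ levels, whose root is $[H]$. The same interval may appear at several levels.

Every node has at most $bR=\beta^2$ children. Indeed, for $j\le L$, a level-$(j-1)$ run meets at most $b$ level-$j$ blocks. Within each intersection, the level-$j$ tag changes only by promotion, giving at most $R$ runs. A level-$L$ run has at most $b$ stages.

For a sequence $x_0,\dots,x_H$ and a node $J=\{t+1,\dots,t'\}$, define
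$$x_J^-=x_t,\qquad x_J^+=x_{t'},\qquad\Delta_Jx=x_J^+-x_J^-,\qquad\mathrm{osc}_Jx=\max_{t\le h,h'\le t'}|x_h-x_{h'}| .$$
With $K$ ranging over the subtree rooted at $J$, let
$$\|x\|_J^2=\sum_K(\Delta_Kx)^2,\qquad\langle x\rangle_J^2=\sum_K(\mathrm{osc}_Kx)^2 .$$
We omit the subscript at the root.

Call a sequence $f_0,\dots,f_H\in\mathbb R^N$ *admissible* if $f_0=0$ and $f_h(i)=\Psi_{h,i}\big((P_hf_{h-1})(i)\big)$, for maps $\Psi_{h,i}$ that do not depend on the seed. For such a sequence, put
$$\sigma_h=f_h-P_hf_{h-1},\qquad u_h=\sum_{t\le h}\sigma_t,\qquad w^2=\mathbb E\sum_i\|f(i)\|^2,\qquad\gamma^2=\mathbb E\sum_i\langle u(i)\rangle^2 .$$
Each sequence $f(i)$ or $u(i)$ is measured in the tree of demonstration $i$. Both $w$ and $\gamma$ are finite, since only finitely many tag assignments are possible. The key estimate is Lemma 4 below: $w\le C_0\gamma$.

Finally, let $\Sigma_h=\sum_{t\le h}c_t(I_t)$. Given the seed and $I_h=i$, the index $I_{h-1}$ is uniform in the stage-$h$ cell of $i$. Together with the Markov property, this yields the two recursions used next.

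**Second moment.** Let $f_h(i)=\mathbb E[\Sigma_h\mid\xi,I_h=i]$. Then $f_h=P_hf_{h-1}+c_h$, so $f$ is admissible and $\sigma=c$. We have
$$N\,\mathbb E\Sigma_H^2\le2\,\mathbb E\sum_{i,h}f_h(i)c_h(i)\le2\beta w\gamma\le2\beta C_0\gamma^2\le2\beta C_0\Lambda\sum_i\mathcal V(c(i))^2 .$$
The first step uses $\Sigma_h^2-\Sigma_{h-1}^2\le2\Sigma_hc_h(I_h)$. The second uses Lemma 3(ii) and Cauchy–Schwarz. The third is Lemma 4, and the last is Lemma 3(iii).

**Exponential moment.** After rescaling, assume $\mathcal V(c(i))\le1/\kappa$ for all $i$. Let $f_h(i)=\mathbb E[e^{\Sigma_h}\mid\xi,I_h=i]-1$. Then $1+f_h=e^{c_h}(1+P_hf_{h-1})$. So $f$ is admissible, and
$$\sigma_h=(1+f_h)(y_h-y_{h-1}),\qquad\text{where}\quad y_h=\sum_{t\le h}(1-e^{-c_t}).$$

Fix a demonstration. Since $|1-e^{-z}-z|\le z^2$ for $|z|\le1$, the increments of $y$ have 2-variation at most $1/\kappa+1/\kappa^2$. Thus $\langle y\rangle\le2\sqrt\Lambda/\kappa$.

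On a node $J$, write $1+f_h=(1+f_J^-)+(f_h-f_J^-)$. Parts (i) and (ii) of Lemma 3 give
$$\mathrm{osc}_Ju\le\big(1+\beta\sqrt\Lambda\|f\|\big)\mathrm{osc}_Jy+2\beta\|f\|_J\langle y\rangle .$$
Taking the $\ell_2$ norm over nodes and using part (iii), we get $\langle u\rangle\le(1+3\beta\sqrt\Lambda\|f\|)\langle y\rangle$. Therefore
$$w\le C_0\gamma\le\frac{2C_0\sqrt\Lambda}{\kappa}\big(\sqrt N+3\beta\sqrt\Lambda\,w\big)\le\frac{\sqrt N+w}2 .$$
Hence $w\le\sqrt N$. Since $f_H(i)$ is the increment of $f(i)$ at the root,
$$\mathbb Ee^{\Sigma_H}-1=\frac1N\,\mathbb E\sum_if_H(i)\le\frac w{\sqrt N}\le1 .\qquad∎$$

**Lemma 3 (Tree inequalities).** *In a run tree, the following hold for all sequences $x,y$, all nodes $J$ and all $t\in J$:*

- *(i) $|x_t-x_0|\le\beta\sqrt\Lambda\,\|x\|$;*
- *(ii) $\big|\sum_{h\in J,\,h\le t}(x_h-x_J^-)(y_h-y_{h-1})\big|\le\beta\|x\|_J\langle y\rangle_J$;*
- *(iii) $\sum_K\|x\|_K^2\le\Lambda\|x\|^2$ and $\langle y\rangle^2\le\Lambda\,\mathcal V\big((y_h-y_{h-1})_h\big)^2$.*

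*Proof.* For (i), the interval $[t]$ is a disjoint union of nodes, with at most $\beta^2$ from each level. Apply Cauchy–Schwarz.

For (ii), freeze $y$ after time $t$. This increases no oscillation, so we may take the sum over all of $J$. The claim is immediate for a leaf. Otherwise, expand the sum as
$$\sum_{h',h\in J,\ h'\le h}(x_{h'}-x_{h'-1})(y_h-y_{h-1}).$$
Assign each pair $(h',h)$ to the deepest non-leaf node $K$ containing both stages, and to the child $K'$ of $K$ containing $h'$. The pairs assigned to $(K,K')$ contribute $\Delta_{K'}x$ times one increment of $y$ within $K$. This increment runs to the end of $K$ from the end of $K'$, or from the start of $K'$ if $K'$ is a leaf. So $K$ contributes at most
$$\mathrm{osc}_Ky\cdot\beta\Big(\sum_{K'\text{ child of }K}(\Delta_{K'}x)^2\Big)^{1/2}$$
in absolute value. Sum over $K$ and apply Cauchy–Schwarz.

For (iii), each node belongs to at most $\Lambda$ subtrees, and the nodes of one level are disjoint intervals. ∎

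**Lemma 4 (Stability).** *Every admissible sequence satisfies $w\le C_0\gamma$.*

*Proof.* We may assume $w>\gamma$. Let $e_h=f_{h-1}-P_hf_{h-1}$, and let $D=\mathbb E\sum_{h,i}e_h(i)^2$ be the expected energy lost. In sums over runs, each run is evaluated on its own demonstration. If a set $\Gamma$ lies within one stage-$h$ cell, and $\bar f_\Gamma$ is the mean of $f_{h-1}$ over $\Gamma$, then
$$\sum_{i\in\Gamma}(f_{h-1}(i)-\bar f_\Gamma)^2\le\sum_{i\in\Gamma}e_h(i)^2,\tag{2}$$
because the mean minimizes squared error.

The demonstrations that receive a given label at its creation lie in one cell. Indeed, they share their state and their tags down to that level, and are renewed identically at all deeper levels. For the same reason, each group lies in one cell. For a label $\ell$ created at stage $h$, let $\phi(\ell)$ be the mean of $f_{h-1}$ over its first recipients. For a run $J$ with label $\ell$, write $\phi_J=\phi(\ell)$. For the level-0 tag, use $\phi=0$.

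*Step 1: energy within a tag.* Fix a tag, with its value $\phi$. Its carriers at stage $h$ form a union of cells. Summing over them, Pythagoras' theorem gives
$$\sum(f_h-\sigma_h-\phi)^2+\sum e_h^2=\sum(f_{h-1}-\phi)^2 .$$
Moreover, $(f_h-\phi)^2\le(f_h-\sigma_h-\phi)^2+2(f_h-\phi)\sigma_h$. Sum over stages, telescope along each run $J$ of the tag, and apply Lemma 3(ii). This yields
$$\sum_J(f_J^+-\phi)^2+\sum_J\sum_{h\in J}e_h^2\le\sum_J\Big[(f_J^--\phi)^2+2(f_J^--\phi)\Delta_Ju+2\beta\|f\|_J\langle u\rangle_J\Big].\tag{3}$$
For the level-0 tag, $f_J^-=\phi=0$, so
$$\mathbb E\sum_if_H(i)^2+D\le2\beta w\gamma .\tag{4}$$

Now fix a level $j\in[L]$. With sums over all level-$j$ runs of rank $\rho$, define
$$X_\rho=\mathbb E\sum_J(f_J^--\phi_J)^2,\qquad Y_\rho=\mathbb E\sum_J(f_J^+-\phi_J)^2,$$
$$O_\rho=\mathbb E\sum_J(\Delta_Ju)^2,\qquad Z_\rho=\mathbb E\sum_J\|f\|_J\langle u\rangle_J,\qquad D_\rho=\mathbb E\sum_Je_{\min J}^2 .$$
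Runs of one level have disjoint subtrees. Hence
$$\sum_\rho O_\rho\le\gamma^2,\qquad\sum_\rho Z_\rho\le w\gamma,\qquad\sum_\rho D_\rho\le D .$$
By (3) and Cauchy–Schwarz, $Y_\rho\le X_\rho+2\sqrt{X_\rho O_\rho}+2\beta Z_\rho$. Thus
$$\sqrt{Y_\rho}\le\sqrt{X_\rho}+\sqrt{O_\rho}+\sqrt{2\beta Z_\rho}.\tag{5}$$

*Step 2: energy at a change of tag.* Every rank-0 run starts when its label is created, so (2) gives $X_0\le D_0$.

Every run of rank $\rho+1$ starts with the promotion of a rank-$\rho$ group $\Gamma$, at some stage $h$. Let $\ell_k$ be the old label of $k\in\Gamma$. Treat the groups one address at a time, as in Lemma 5, and condition on all priorities outside that address. This fixes the groups, their members' values $f_{h-1}(k)$, and the values $\phi(\ell_k)$. Label $\ell$ then wins with probability $n_\ell/|\Gamma|$. Consequently,
$$X_{\rho+1}=\mathbb E\sum_\Gamma\frac1{|\Gamma|}\sum_{i,k\in\Gamma}\Big(\big[f_{h-1}(i)-f_{h-1}(k)\big]+\big[f_{h-1}(k)-\phi(\ell_k)\big]\Big)^2 .$$
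With only the first bracket, this expression is at most $2D_{\rho+1}$, by (2). With only the second, it is at most $Y_\rho$, since each promoted member ends a distinct rank-$\rho$ run at stage $h-1$. By Minkowski's inequality,
$$\sqrt{X_{\rho+1}}\le\sqrt{Y_\rho}+\sqrt{2D_{\rho+1}}.\tag{6}$$

*Step 3: summing.* Iterate (5) and (6), and use (4) together with $\gamma^2\le\beta w\gamma$. For every $\rho$,
$$\max\{\sqrt{X_\rho},\sqrt{Y_\rho}\}\le\sqrt R\Big(\sqrt{2D}+\gamma+\sqrt{2\beta w\gamma}\Big)\le5\sqrt{R\beta w\gamma}.$$
Level $j$ thus contributes at most $\sum_\rho2(X_\rho+Y_\rho)\le100R^2\beta w\gamma$ to $w^2$. The roots contribute at most $2\beta w\gamma$, by (4). Since $f_h-f_{h-1}=\sigma_h-e_h$, the leaves contribute at most $2\gamma^2+2D\le6\beta w\gamma$. Altogether,
$$w^2\le(100LR^2+8)\beta w\gamma\le C_0w\gamma .\qquad∎$$

It remains to justify the conditioning. Define the *address* of a level-$j$ tag $((h,s,\tau),\rho)$ as the address of $\tau$, followed by the index of the level-$j$ block containing $h$, followed by $\rho$. The level-0 tag has the empty address. Order addresses of the same length lexicographically. The old tags of a group share one address, which we call the address of the group.

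**Lemma 5 (Independence).** *Fix a level $j$ and an address $\mathbf a$ of that level. Let $\xi_{\mathbf a}$ be the priorities of the level-$j$ tags with address $\mathbf a$. The groups with address $\mathbf a$, their stages and their members' old labels do not depend on $\xi_{\mathbf a}$. For admissible $f$, neither do the values $f_{h-1}(k)$ and $\phi(\ell_k)$, for members $k$ of such a group at stage $h$.*

*Proof.* Along a demonstration, the level-$j$ address never decreases. Indeed, at the first level where the tag changes, either the block index increases, or it stays fixed and the rank increases. Also, tags at levels below $j$ never depend on level-$j$ priorities.

Call a demonstration *early* at stage $h$ if its level-$j$ address is then at most $\mathbf a$. All demonstrations are early at stage 0. We show by induction on $h$ that the set of early demonstrations, their tags at all levels and their values of $f_h$ do not depend on $\xi_{\mathbf a}$.

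By monotonicity, we need only consider demonstrations that were early at stage $h-1$. Whether such a demonstration is new at level $j$, and its tag if it is, are determined by lower levels. If it is not new, every member of its class has the same address and so was early. Its group, if any, is therefore independent of $\xi_{\mathbf a}$. Choosing the winner uses $\xi_{\mathbf a}$ only when the group has address $\mathbf a$. In that case, all its members cease to be early, whichever label wins.

At deeper levels, and under $P_h$, a demonstration interacts only with demonstrations carrying the same level-$j$ tag. If it is early, so are they. This completes the induction.

Members of a stage-$h$ group with address $\mathbf a$ were early at stage $h-1$. The first recipients of their labels were early when those labels were created, since they had rank 0. All claims follow. ∎

### C.3 Proof of Theorem 2

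Let $\widehat{\mathbb E}$ denote the average over demonstrations.

*Step 1: two approximations.* There are always at most $NH$ observed triples. By Lemma 2, we may therefore apply Lemma 1 with $\bar\nu=2SAH^2$. Accounting for the fixed-action fallback, with probability at least $1-\delta/2$,
$$\mathrm{TV}(\mathbb P^{\widehat\pi},\mathbb Q)\le\epsilon_1:=\sqrt{\frac{2S^2AH^2\ln(N+1)+\ln(2/\delta)}{2N}}+\frac1{NH}.$$

Both $G_r$ and $V_r$ lie in $[0,H]$. Rounding $r$ to multiples of $1/N$ changes each by at most $2H/N$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) and a union bound over the $(N+1)^{SAH}$ rounded rewards. With probability at least $1-\delta/2$, for every $r$, the empirical laws of $G_r$ and $V_r$ are within Wasserstein distance
$$\epsilon_2:=H\sqrt{\frac{SAH\ln(N+1)+\ln(8/\delta)}{2N}}+\frac{4H}N$$
of their laws under the expert. For $N_0$ of the stated order, every $N\ge N_0$ gives
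$$H\epsilon_1\le\epsilon/2,\qquad\epsilon_2\le\epsilon/(4\kappa\sqrt H).$$
By the first inequality, it suffices to prove (a)–(e) for $\mathbb Q$, with $\epsilon/2$ in place of $\epsilon$.

*Step 2: truncation.* For an array $c$ and $T>0$, let
$$c'(i)=c(i)\min\{1,T/\mathcal V(c(i))\},\qquad c''=c-c' .$$
Then $\mathcal V(c'(i))=\min\{\mathcal V(c(i)),T\}$ and $\mathcal V(c''(i))=(\mathcal V(c(i))-T)_+$. Theorem 1 applies to these arrays, although they need not come from a reward function.

*Step 3: conditions (a)–(c).* Take $c_h(i)=r_h(s_h^i,a_h^i)$, so that $\mathcal V(c(i))$ is the return of demonstration $i$. Each $I_h$ is uniform, so $\mathbb E\Sigma(c)=\widehat{\mathbb E}G_r$. This proves (a).

By subadditivity, Eq. (1), Theorem 1 and $\Sigma(c'')\ge0$,
$$\mathrm{CVaR}^+_\alpha(\Sigma(c))\le\kappa T\ln\frac2\alpha+\frac{\widehat{\mathbb E}(G_r-T)_+}\alpha\le\kappa\ln\frac2\alpha\Big(T+\frac{\mathbb E^E(G_r-T)_+}\alpha\Big)+\frac{\epsilon_2}\alpha .$$
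Taking the infimum over $T>0$ proves (b).

For (c), let $X=\Sigma(c')$, so that $0\le X\le\Sigma(c)$. We have $\mathbb EX=\widehat{\mathbb E}\min\{G_r,T\}$, and Theorem 1 gives $\mathbb EX^2\le\kappa T\,\mathbb EX$. For $x\ge0$ and $\kappa\ge2$,
$$\min\{x,T\}\ge\frac{2x}\kappa-\frac{x^2}{\kappa^2T}.$$
Hence $\mathbb E\min\{\Sigma(c),T\}\ge\widehat{\mathbb E}\min\{G_r,T\}/\kappa$. On $[0,H]$, every $U$ in Definition 1 is a nonnegative mixture of the functions $\min\{\cdot,T\}$. Thus $\mathbb EU(\Sigma(c))\ge(\mathbb E^EU(G_r)-\epsilon_2)/\kappa$.

*Step 4: conditions (d) and (e).* Take $c_h(i)=r_h(s_h^i,a_h^i)-\mathbb E^Er_h(s_h,a_h)$. Then $\Sigma(c)$ has the law of $G_r-\mu_r$ under $\mathbb Q$. Theorem 1 gives $\mathbb E\Sigma(c)^2\le\kappa(\mathbb E^EV_r^2+2H\epsilon_2)$, which proves (d).

Applying Theorem 1 to $\pm c'$ gives $\mathbb Ee^{|\Sigma(c')|/(\kappa T)}\le4$. Since $\|x\|_1\le\sqrt H\,\mathcal V(x)$, we also have $\mathbb E|\Sigma(c'')|\le\sqrt H\,\widehat{\mathbb E}(V_r-T)_+$. Therefore
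$$\mathrm{CVaR}^+_\alpha(|\Sigma(c)|)\le\kappa\ln\frac4\alpha\Big(T+\frac{\mathbb E^E(V_r-T)_+}{\alpha/\sqrt H}\Big)+\frac{\sqrt H\epsilon_2}\alpha .$$
Taking the infimum over $T>0$ proves (e). ∎

## D Additional Results and Proofs for Section 5

### D.1 A Common Construction

A *game* consists of $n$ slots, filled in order with symbols $y_1,\dots,y_n$. A *chance slot* receives a uniform bit. A *player slot* receives a symbol of the agent's choice from an alphabet of size at most $q$, where $2\le q\le n$. The game has a list of *checks* $(k,k',\psi,\psi')$, where $k\ne k'$ and $\psi,\psi'$ are $\{0,1\}$-valued. A check passes if $\psi(y_k)=\psi'(y_{k'})$.

Let $d=\lfloor\log(H/2)/\log n\rfloor\ge1$. We build an MDP that visits the complete $n$-ary tree of depth $d$ in depth-first order, using one stage per node. The root's stage and any leftover stages are idle. The children of each internal node are the slots of one play of the game.

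At a non-root node, the state consists of a fresh uniform bit and the symbols of the node's proper non-root ancestors. The node's own symbol is that bit at a chance slot, and is selected by the action at a player slot. Every proper ancestor of the next node is the current node or one of its ancestors. The transitions are therefore Markovian, with $A=q$ and $S\le2q^d\le H$.

Let $\theta_v$ be the fraction of checks that fail in the play below the internal node $v$.

**Lemma 6.** *Suppose that the expert always passes every check, and that $\mathbb E^\pi\theta_v\ge\theta$ for every internal node $v$. Then some $\{0,1\}$-valued reward satisfies $\mathbb P^E(G_r=1)=1$ and $\mathbb P^\pi(G_r\ge\theta d/2)\ge\theta^3/(128d)$.*

*Proof.* We draw a random reward. For each internal node, independently choose a uniform check $(k,k',\psi,\psi')$ and a uniform bit $z$. Child $k$ is *open* if $\psi(y_k)=z$. Child $k'$ is open if $\psi'(y_{k'})\ne z$. The other children are closed. A node is *live* if all non-root nodes on its path from the root, itself included, are open. Pay reward 1 at live leaves and 0 elsewhere. This is a function of the stage, state and action.

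Fix a trajectory. If the chosen check passes, exactly one child is open. So the expert's return is always 1. If the check fails, zero or two children are open, with equal probability over $z$.

Let $Z_j$ be the number of live nodes at depth $j$, so that $Z_0=1$ and $Z_d=G_r$. Given the choices at smaller depths, $Z_{j+1}-Z_j$ is a sum of independent symmetric variables, one of variance $\theta_v$ for each live node $v$ at depth $j$. Hence
$$\mathbb EZ_j=1,\qquad\mathbb EZ_j^2\le1+j,\qquad\mathbb EZ_d^3\le1+3\sum_{j<d}\mathbb EZ_j^2\le4d^2,$$
and
$$\mathbb EZ_d^2=1+\sum_{v\text{ internal}}\Pr(v\text{ live})\,\theta_v .$$

A child named in the chosen check is open with probability $1/2$, whatever its symbol. Thus $\Pr(v\text{ live})$ does not depend on the trajectory. These probabilities sum to 1 at each depth. Averaging also over $\mathbb P^\pi$, we obtain $\mathbb EG_r=1$, $\mathbb EG_r^2\ge\theta d$ and $\mathbb EG_r^3\le4d^2$. By Hölder's inequality,
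$$\theta d/2\le\mathbb E\big[G_r^2\,\mathbf 1\{G_r\ge\theta d/2\}\big]\le(4d^2)^{2/3}\Pr(G_r\ge\theta d/2)^{1/3}.$$
Some realization of the reward attains at least the average probability. ∎

We set $c_*=\min\{1/10,\theta_0/6\}^3/128$, where $\theta_0$ is the universal constant introduced in Section D.3.

### D.2 Proof of Theorem 3

Use $2B$ chance bits $Y$ followed by $2B$ player bits $Y'$, with the checks $Y_k=Y_k'$. The expert copies the bits.

Fix an internal node $v$, and let $h$ be the stage of its first player slot. The state $s_h$ consists of a fresh bit and symbols chosen before $Y$ was drawn. So $Y$ is independent of the pair formed by $s_h$ and the seed. Given that pair and $m_h$, the vector $Y'$ is independent of $Y$. The mutual information between $Y$ and $Y'$ is therefore at most $B$ bits.

Let $\mathrm h$ be the binary entropy. By independence of the bits of $Y$, Fano's inequality and concavity,
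$$2B\big(1-\mathrm h(\mathbb E^\pi\theta_v)\big)\le B .$$
Since $\mathrm h(1/10)<1/2$, this gives $\mathbb E^\pi\theta_v\ge1/10$. Apply Lemma 6 with $n=4B$. ∎

### D.3 Proof of Theorem 4

We use two known results.

- **Codes** (Justesen, 1972). For some constant $\delta_0\in(0,1/8]$, there are binary codes with polynomial-time encoding and polynomial-time decoding from a $2\delta_0$ fraction of errors.
- **Proofs of proximity** (Ben-Sasson et al., 2006; see Chen and Williams, 2019, for this form). For this $\delta_0$, there are a constant $\theta_0>0$ and a polynomial-time map from circuits $C$ to 3-CNF formulas over the input variables of $C$ and additional proof variables. Every input accepted by $C$ can be extended, in polynomial time, to a satisfying assignment. If an assignment violates less than a $\theta_0$ fraction of the clauses, its input part is within relative Hamming distance $\delta_0$ of an accepted input.

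**The game.** Fix a verification key. Let $y\in\{0,1\}^\lambda$, and let $x$ be a string whose length is that of an encoded message-signature pair. Form an input from $|x|$ copies of $y$ and $\lambda$ copies of $x$, so that its two halves have equal length. The circuit $C$ accepts exactly the inputs of this form in which $x$ encodes $y$ together with a valid signature of $y$. Take the formula for $C$, and identify the copies of each variable.

The game has chance slots for $y$, followed by binary player slots for $x$ and the proof. It also has one player slot per clause. The seven symbols of that slot are the truth patterns of the three literals that satisfy the clause. For each literal of each clause, a check compares the clause slot with the corresponding variable slot. Pad the game to a fixed size $n=\mathrm{poly}(\lambda)$.

The expert signs $y$, encodes the pair and computes the proof. It passes every check.

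A violated clause fails at least one of its three checks. So if $\theta_v<\theta_0/3$, the input is $\delta_0$-close to an accepted one, and each half is $2\delta_0$-close to the corresponding half. Decoding $x$ then yields a validly signed message within Hamming distance $\lambda/4$ of the challenge $y$.

**The reduction.** Take $\lambda=\lceil\log^aH\rceil$, where the constant $a$ is large enough in terms of $\zeta$ and the learner's running time. Then $d=\Omega(\log H/\log\log H)$.

A forger generates the $N$ demonstrations using at most $NH$ signing queries. It runs the learner and simulates one episode of the output policy. It then decodes $x$ at every internal node and outputs a valid signature on an unqueried message, if it finds one. This takes time less than $2^{\lambda^\zeta}$.

The challenges in the final episode are uniform and independent of the demonstrations. By Hoeffding's inequality, one of them lies within distance $\lambda/4$ of a queried message with probability at most $NH^2e^{-\lambda/8}\le1/8$. Outside this event, any node with $\theta_v<\theta_0/3$ yields a forgery. By security,
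$$\Pr\big(\exists v:\theta_v<\theta_0/3\big)\le1/4 .$$

Fix a key pair for which this bound holds conditionally. By Markov's inequality, with probability at least $1/2$ over training, the output policy gives this event probability at most $1/2$. Such a policy has $\mathbb E^\pi\theta_v\ge\theta_0/6$ for every $v$. Apply Lemma 6. ∎

### D.4 Proof of Proposition 2

Represent stage $h$ by the $k$ base-$m$ digits of $h-1$. Let $T_h$ contain the stages $t\le h$ that, for some $j\in[k]$, agree with $h$ in the first $j-1$ digits and have only zeros after digit $j$. Then $h\in T_h$, $|T_h|\le mk$ and $T_{h+1}\subseteq T_h\cup\{h+1\}$. Define the stage-$h$ cells by equality of $(s_t)_{t\in T_h}$.

Fix a reward with $\mathbb P^E(G_r\le1)=1$, and let $c_h(i)=r_h(s_h^i,a_h^i)$. Fix a stage $h$, and split the later stages into at most $k$ intervals, according to the first digit in which they differ from $h$.

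Consider the interval for digit $j$, and let $t$ be its first stage. Then $t$ has only zeros after digit $j$, and every stage $h'$ in the interval shares its first $j-1$ digits. It follows that $T_t\subseteq T_{h'}$. Throughout the interval, the cells therefore refine the stage-$t$ cells. Given $I_0,\dots,I_{t-1}$, each $I_{h'}$ is thus uniform in the cell entered at stage $t$. So the conditional expected reward in the interval is an average of demonstrated rewards in that interval, and is at most 1.

Including stage $h$ itself, the expected remaining reward given $I_0,\dots,I_h$ is at most $k+1$. Hence
$$\mathbb E\Sigma(c)^2\le2\,\mathbb E\sum_hc_h(I_h)\sum_{h'\ge h}c_{h'}(I_{h'})\le2(k+1)\,\mathbb E\Sigma(c)\le2k+2 .$$
Lemma 1 applies with $\bar\nu=HAS^{mk}$. It gives $\mathrm{TV}(\mathbb P^\pi,\mathbb Q)\le1/H^2$ for the stated number of demonstrations. Since $G_r^2\le H^2$, the claim follows. ∎
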